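# Asymptotic Sufficiency of Nonparametric Maximum Likelihood Estimators on Smooth Interior Submodels

Claude

*Autonomous unpublished manuscript*

**Abstract:**

A smoothed Grenander estimator uses the data only through the Grenander estimator. We ask how much is lost when a sample is replaced by a nonparametric maximum likelihood estimator. The loss is measured by Le Cam's insufficiency, the smallest total variation error with which the sample can be regenerated conditionally on the estimator. We bound it for models that are convex in the densities or in their logarithms, under entropy or likelihood ratio conditions, when the truth ranges over a submodel in the interior of the constraint. For regular parametric submodels a rate $o(n^{-1/4})$ in these conditions gives asymptotic sufficiency, and $O(n^{-1/4})$ does not. On sufficiently smooth interior submodels, the bound gives asymptotic sufficiency of the Kiefer–Wolfowitz estimator of a normal mixture, the current status estimator, and the log-concave estimator on a square or cube. For the Grenander and univariate log-concave estimators we find the exact order of the insufficiency on interior Hölder classes on $[0,1]$. It tends to zero if and only if the smoothness exceeds $7/4$ and $21/8$, respectively.

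**Keywords:** Asymptotic sufficiency, Grenander estimator, Log-concave density, Mixture model, Nonparametric maximum likelihood.

**Mathematics Subject Classification (2010):** 62B05, 62B15, 62G07, 62G20.

## 1. Introduction

Under monotonicity, log-concavity or a mixture assumption, a density can be estimated by maximum likelihood without tuning parameters. Let $X=(X_1,\dots,X_n)$ be a sample from a density $f$, and let $\tilde f_n$ maximize the likelihood over a model $\mathcal C$. When $f$ is smooth, further inference is often based on $\tilde f_n$ alone. For example, Lotfi Colvani and Zamini (2022) study a Berry–Esseen bound for a kernel-smoothed Grenander estimator by comparing it with the ordinary kernel estimator. Behind that comparison lies a general question: can *everything* that is done with the sample be done with $\tilde f_n$?

For regular parametric models, the asymptotic sufficiency of the maximum likelihood estimator goes back to Fisher (1925), Wald (1943) and Le Cam (1956). In nonparametric models, much is known about particular functionals of $\tilde f_n$. See Kiefer and Wolfowitz (1976), Dümbgen and Rufibach (2009) and Durot and Lopuhaä (2014) for distribution functions, and Wong and Severini (1991), Nickl (2007), Söhl (2015) and Mukherjee and Sen (2018) for smooth functionals. Nussbaum (1996) and Ray and Schmidt-Hieber (2018) compare entire experiments, but start from the full sample. We know of no published result on the sufficiency of $\tilde f_n$ over an infinite-dimensional class.

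Write $T=\tilde f_n$, let $P_f$ be the law of $X$, and let $\|\cdot\|$ be the total variation distance, taken as a supremum over events. For a submodel $\mathcal F\subset\mathcal C$ put

$$\eta_n=\inf_Q\sup_{f\in\mathcal F}E_f\big\|P_f(\cdot\mid T)-Q(\cdot\mid T)\big\|,$$

where $Q$ runs over Markov kernels that do not depend on $f$. Up to constant factors, this is the insufficiency of Le Cam (1974). We call $T$ *asymptotically sufficient* for $\mathcal F$ if $\eta_n\to0$.

We show that if $\mathcal C$ is convex in the densities or in their logarithms, and $\mathcal F$ lies in its interior, then

$$\eta_n\le C\,n\varepsilon_n^2\,\omega(\delta_n)+\text{tail probabilities}.$$

Here $\varepsilon_n$ and $\delta_n$ are rates for $\mathcal C$ and $\mathcal F$, defined by entropy or likelihood ratio conditions, and $\omega$ quantifies the interior condition. For the Grenander estimator ($m=1$) and the log-concave estimator ($m=2$), on $\beta$-Hölder classes of log-densities on $[0,1]$ with $m$th derivative bounded away from zero, we prove

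$$\eta_n\asymp\min\Big\{1,\;n^{\frac1{4m+2}-\frac{\beta-m}{2\beta+1}}\Big\},\qquad\beta>m.$$

The kernel $Q$ that attains this order is built from a smoothed version of $\tilde f_n$.

Section 2 contains the assumptions and statements. All proofs are in the Appendix.

## 2. Main results

Densities are finite functions on a Euclidean Borel set with a $\sigma$-finite measure, and members of $\mathcal F$ are strictly positive. Let $\ell(p)=\sum_i\log p(X_i)$. We assume that a measurable maximizer $\tilde f_n$ of $\ell$ over $\mathcal C$ exists almost surely. Put $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and

$$J(s,\mathcal G)=\int_0^s\sqrt{1+\log N_{[\,]}(t,\mathcal G,H)}\,dt,$$

where $N_{[\,]}$ is the bracketing number. The models may depend on $n$. Let $n^{-1/2}\le\delta_n\le\varepsilon_n\le1$.

**Assumptions**

$\mathbf{M_1}$ If $p,q\in\mathcal C$, $q>0$ and $0<t<1$, then $p^{1-t}q^t$, normalized, belongs to $\mathcal C$. Also $P_f\{\ell(\tilde f_n)-\ell(f)>n\varepsilon_n^2\}\le\alpha_n$ for all $f\in\mathcal F$.

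$\mathbf{M_2}$ The set $\mathcal C$ is convex and $J(\varepsilon_n,\mathcal C)\le\sqrt n\,\varepsilon_n^2$. In this case put $\alpha_n=0$.

$\mathbf{F_1}$ There is a positive nondecreasing function $\omega$ on $(0,\infty)$, with $\omega(t)/t$ nonincreasing, that has the following property. For distinct $f,p\in\mathcal F$ and $r=\omega(H(f,p))$, the model $\mathcal C$ contains the normalizations of $f(p/f)^{\pm1/r}$ under $\mathbf{M_1}$, and the functions $f\pm(p-f)/r$ under $\mathbf{M_2}$.

$\mathbf{F_2}$ $J(s,\{p\in\mathcal F:H(p,f)\le s\})\le\sqrt n\,\delta_ns$ for all $f\in\mathcal F$ and $s\ge\delta_n$.

Assumption $\mathbf{F_1}$ is the interior condition. It says that a short segment in $\mathcal F$ can be prolonged by a large factor, in both directions, without leaving $\mathcal C$.

**Theorem 2.1.** *Suppose that $\mathbf{M_1}$ or $\mathbf{M_2}$ holds, together with $\mathbf{F_1}$ and $\mathbf{F_2}$. Then, for a universal constant $C$,*

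$$\eta_n\le C\big\{n\varepsilon_n^2\,\omega(\delta_n)+e^{-n\delta_n^2}+\alpha_n\big\}.$$

Call $\mathcal F$ *regular parametric* if $\mathbf{F_1}$ holds with $\omega(t)=Ct$ and $\mathbf{F_2}$ holds with $\delta_n=Cn^{-1/2}$, for a fixed $C$.

**Theorem 2.2.** *(i) If $\mathcal F$ is regular parametric, and $\mathbf{M_1}$ or $\mathbf{M_2}$ holds with $\varepsilon_n=o(n^{-1/4})$ and $\alpha_n\to0$, then $\eta_n\to0$.*

*(ii) There is a sequence of models satisfying $\mathbf{M_2}$ with $\varepsilon_n=O(n^{-1/4})$, and of regular one-parameter submodels, for which $\liminf\eta_n>0$.*

Let $\|u\|_\beta$ be the Hölder norm, that is, the maximum of the sup norms of the derivatives of order less than $\beta$ and the Hölder constants of the highest of them. Fix $L\ge3$.

**Corollary 2.3.** *The estimator is asymptotically sufficient in each of the following cases.*

*(a) $\mathcal C$ consists of all mixtures of the densities $N(t,1)$, $t\in\mathbb R$, as in Kiefer and Wolfowitz (1956). The submodel consists of those with a mixing density $\pi$ on $[-1,1]$ satisfying $\pi\ge1/L$ and $\|\pi\|_\beta\le L$, where $\beta\ge5/2$.*

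*(b) $\mathcal C$ consists of the log-concave densities on $[0,1]^d$. The submodel consists of the densities $e^\varphi$ with $\nabla^2\varphi\le-I/L$ and $\|\varphi\|_\beta\le L$, where $d=2$ and $\beta\ge11$, or $d=3$ and $\beta\ge33$.*

*(c) $\mathcal C$ is the current status model $G(u)^z\{1-G(u)\}^{1-z}$ on $[0,1]\times\{0,1\}$, with $G:[0,1]\to[0,1]$ nondecreasing. The submodel is given by $\min(G,1-G,G')\ge1/L$ and $\|G\|_\beta\le L$, where $\beta\ge6$.*

These smoothness requirements are not claimed to be optimal. For the two basic shape constraints on an interval, we obtain the exact answer.

**Theorem 2.4.** *Let $\tilde f_n$ be the Grenander estimator if $m=1$, and the log-concave maximum likelihood estimator if $m=2$. For $\beta>m$, let $\mathcal F$ consist of the densities $e^\varphi$ on $[0,1]$ with $\|\varphi\|_\beta\le L$ and $\varphi^{(m)}\le-1/L$. Then, as $n\to\infty$,*

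$$\eta_n\asymp\min\Big\{1,\;n^{\frac1{4m+2}-\frac{\beta-m}{2\beta+1}}\Big\},$$

*with constants depending only on $\beta$ and $L$. In particular, $\eta_n\to0$ if and only if $\beta>7/4$ when $m=1$, and if and only if $\beta>21/8$ when $m=2$.*

**Remark 2.5.** Draw $X^*$ from a nearly optimal $Q(\cdot\mid T)$. The laws of $(T,X^*)$ and $(T,X)$ then differ by $O(\eta_n)$. Hence every Berry–Esseen bound, coverage probability or bounded risk for the sample carries over, with this additional error, to a randomized procedure based on $\tilde f_n$. For $m=1$ and $\beta=2$, the smoothness considered by Lotfi Colvani and Zamini (2022), we get $\eta_n\asymp n^{-1/30}$.

Le Cam's deficiency compares only the laws of $X^*$ and $X$. Our upper bounds apply to it as well, but the lower bound in Theorem 2.4 is asserted only for $\eta_n$.

## Appendix

The letters $c,C$ denote positive constants that may change from line to line. The expectation in the definition of $\eta_n$ is the distance between the laws of $(T,X)$ and $(T,X^*)$. Consequently:

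- it changes by at most $2\|P_f-P_p\|$ when $f$ is replaced by $p$;
- it changes by at most $2\alpha$ when $T$ is modified on an event of probability $\alpha$;
- with $P_f^T$ denoting the law of $T$, for $f,p\in\mathcal F$,

$$\|P_f-P_p\|\le\|P_f^T-P_p^T\|+2\eta_n.\tag{2.1}$$

Write $Pw=\int wf$, $\mathbb P_nw=n^{-1}\sum w(X_i)$ and $\|w\|_B^2=2P(e^{|w|}-1-|w|)$. We use the following bracketing inequality (Massart (2007), Theorem 6.8). Suppose that $\|w\|_B\le\sigma\le C$ on a class $\mathcal W$, and let $\mathcal J$ be its bracketing integral up to $\sigma$ for $\|\cdot\|_B$. Then, outside an event of probability at most $2e^{-x}$,

$$\sup_{w\in\mathcal W}n|(\mathbb P_n-P)w|\le C\big(\sqrt n\,\mathcal J+\mathcal J^2/\sigma^2+\sigma\sqrt{nx}+x\big).\tag{2.2}$$

We drop the index $n$ from $\delta_n$ and $\varepsilon_n$. The first lemma is a standard variant of the inequality of Wong and Shen (1995).

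**Lemma 2.6.** *Under $\mathbf{F_2}$, with $P_f$-probability at least $1-Ce^{-n\delta^2}$,*

$$\ell(p)-\ell(f)\le C_1n\delta^2-c_1nH^2(p,f)\qquad\text{for all }p\in\mathcal F.$$

*Under $\mathbf{M_2}$, the same holds with $(\mathcal C,\varepsilon)$ in place of $(\mathcal F,\delta)$.*

*Proof.* Let $w_p=\frac12\log\{(p+f)/(2f)\}$. Then $\log(p/f)\le4w_p$, $Pw_p\le-cH^2(p,f)$ and $\|w_p\|_B\le CH(p,f)$. A Hellinger bracket for $p$ gives a $\|\cdot\|_B$-bracket of comparable size for $w_p$ (van de Geer (2000), Chapter 7).

Apply (2.2) to the balls of radius $s=2^i\delta\le4$, with $x=n\delta s$. The resulting bound is $Cn\delta^{1/2}s^{3/2}$. Sum the exceptional probabilities and use Young's inequality. Under $\mathbf{M_2}$, concavity of $J$ gives $J(s,\mathcal C)\le\sqrt n\,\varepsilon s$ for $s\ge\varepsilon$, so the same argument applies. □

The next lemma says that differences of log-likelihoods are nearly functions of $T$. Define

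$$\Psi(p)=-n\int\tilde f_n\log(\tilde f_n/p)\ \text{ under }\mathbf{M_1},\qquad\Psi(p)=-2nH^2(\tilde f_n,p)\ \text{ under }\mathbf{M_2}.$$

The idea of using an interior truth to turn one-sided optimality conditions into two-sided bounds appears in Nickl (2007) and Söhl (2015).

**Lemma 2.7.** *Fix $K\ge1$ and $f\in\mathcal F$, and suppose that $\mathbf{F_1}$ holds with $\omega(K\varepsilon)\le1/2$. With probability at least $1-\alpha_n-Ce^{-n\varepsilon^2}$,*

$$|\ell(p)-\ell(f)-\Psi(p)+\Psi(f)|\le C_K\,n\varepsilon^2\,\omega(H(p,f)).\tag{2.3}$$

*Under $\mathbf{M_1}$ this holds simultaneously for all $p\in\mathcal F\setminus\{f\}$. Under $\mathbf{M_2}$ it holds simultaneously for those with $H(p,f)\le K\varepsilon$.*

*Proof.* Put $r=\omega(H(p,f))$ and $\Lambda=\ell(\tilde f_n)-\ell(f)$.

*Case $\mathbf{M_1}$.* Let $q\in\mathcal C$ be positive. Comparing $\tilde f_n$ with the normalization of $\tilde f_n^{1-t}q^t$ gives

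$$\ell(q)-\ell(\tilde f_n)\le\frac nt\log\int_{\{\tilde f_n>0\}}\tilde f_n\,(q/\tilde f_n)^t.$$

As $t\downarrow0$, the right side tends to $\Psi(q)$. Hence $\Psi(q)$ is finite and

$$D(q):=\ell(\tilde f_n)-\ell(q)+\Psi(q)\ge0.$$

For log-concave densities this inequality is known; see Kim et al. (2018). The functional $D$ is affine in $\log q$ and is unchanged when a constant is added to $\log q$. By $\mathbf{F_1}$, therefore, $D(f)\pm\{D(p)-D(f)\}/r\ge0$. Thus $|D(p)-D(f)|\le rD(f)\le r\Lambda$, which gives (2.3).

*Case $\mathbf{M_2}$.* By Lemma 2.6 we may assume that $\Lambda\le Cn\varepsilon^2$ and $H(\tilde f_n,f)\le C\varepsilon$. Put

$$g=\frac pf-1,\qquad s=\sqrt{\tilde f_n/f},\qquad u=s^{-2}-1,\qquad v=2\{\min(s,2)-1\},$$

and $\chi(z)=z-\log(1+z)$. A subscript $i$ denotes evaluation at $X_i$. By $\mathbf{F_1}$, $|g|\le r\le1/2$.

Differentiating $\ell$ along segments that start at $\tilde f_n$ shows that the affine functional $D(q)=\sum_i\{1-q(X_i)/\tilde f_n(X_i)\}$ is nonnegative on $\mathcal C$. Moreover $\Lambda=D(f)+\sum\chi(u_i)$, so both terms lie in $[0,\Lambda]$. As in the first case,

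$$\Big|\sum g_i(1+u_i)\Big|=|D(p)-D(f)|\le r\Lambda.$$

Examining $s\to0$, $s\to1$ and $s\to\infty$ shows that $|u+v|\le C\chi(u)$ for all $s>0$. Hence $\sum g_i=\sum g_iv_i+O(r\Lambda)$, and

$$\ell(p)-\ell(f)=\sum\{g_i-\chi(g_i)\}=n\mathbb P_n\{gv-\chi(g)\}+O(r\Lambda).\tag{2.4}$$

Let $q=f+(p-f)/r\in\mathcal C$. Then $gv-\chi(g)=rW$, where

$$W=(q/f-1)\{v-\chi(g)/g\}.$$

On the range $|q/f-1|\le1$, $|g|\le1/2$, this is a bounded Lipschitz function of $\sqrt{q/f}$, $\sqrt{p/f}$ and $\sqrt{\tilde f_n/f}$. Three Hellinger brackets of size $t$ for $\mathcal C$ therefore give a uniformly bounded bracket of $L_2(P)$-size $Ct$ for $W$. Also $PW^2\le C_K\varepsilon^2$. By (2.2) with $x=n\varepsilon^2$, we may replace $\mathbb P_n$ by $P$ in (2.4), simultaneously for all $p$, at a cost of $C_Krn\varepsilon^2$.

Finally, let $y=\sqrt{1+g}-1$. Since $Py=-Py^2/2$,

$$\Psi(p)-\Psi(f)=4nP(sy)=nP\{4(s-1)y-2y^2\}.$$

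The integrand differs from $gv-\chi(g)$ by at most $C\{|s-1|g^2+|g|(s-1)^2+|g|^3\}$. The integral of this bound is at most $C_Kr\varepsilon^2$, because $P(s-1)^2\le C\varepsilon^2$ and $Pg^2\le C_K\varepsilon^2$. □

**Proof of Theorem 2.1.** We may replace $\mathcal F$ by a countable dense subset. Put $\gamma=n\varepsilon^2\omega(\delta)$, and let $K$ be a large constant depending only on $c_1$ and $C_1$. We may assume that $\gamma\le\min\{1/C_K,1/(2K)\}$, since otherwise the claim is trivial. Then $\omega(K\varepsilon)\le K(\varepsilon/\delta)\omega(\delta)\le K\gamma\le1/2$.

Let $\check f$ be the first element of $\mathcal F$ with $\Psi(\check f)\ge\sup_{\mathcal F}\Psi-1$. It is a function of $T$. Work on the events of Lemmas 2.6 and 2.7. Under $\mathbf{M_2}$,

$$H(\check f,f)\le2H(\tilde f_n,f)+n^{-1/2}\le K\varepsilon,$$

so (2.3) applies to $\check f$ in both cases. It yields

$$c_1nH^2(\check f,f)\le C_1n\delta^2+1+\max\{1,H(\check f,f)/\delta\}.$$

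As $n\delta^2\ge1$, we get $H(\check f,f)\le C_2\delta$, where $C_2$ depends only on $c_1$ and $C_1$. We take $K\ge2C_2$.

Consider the event

$$G=\big\{|\ell(p)-\ell(\check f)-\Psi(p)+\Psi(\check f)|\le C_3\gamma\ \text{ for all }p\in\mathcal F\text{ with }H(p,\check f)\le C_2\delta\big\}.$$

Its definition does not involve $f$. For large $C_3$, applying (2.3) to both $p$ and $\check f$ shows that

$$P_f(G^c)+P_f\{H(\check f,f)>C_2\delta\}\le C(\alpha_n+e^{-n\delta^2}).\tag{2.5}$$

The measures $P_p$, $p\in\mathcal F$, are equivalent, so their conditional laws can all be obtained from one of them by Bayes' formula. Let $Q(\cdot\mid T)=P_{\check f}(\cdot\mid T,G)$, defined arbitrarily if $G$ has conditional probability zero.

Suppose that $H(\check f,f)\le C_2\delta$. On $G$, the log-likelihood ratio of $f$ to $\check f$ is within $C_3\gamma$ of a function of $T$. The density of $P_f(\cdot\mid T,G)$ with respect to $Q(\cdot\mid T)$ is therefore at least $e^{-2C_3\gamma}$. Hence

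$$\|P_f(\cdot\mid T)-Q(\cdot\mid T)\|\le P_f(G^c\mid T)+2C_3\gamma.$$

Taking expectations and using (2.5) completes the proof. □

**Proof of Theorem 2.2.** (i) The assumptions remain true when $\delta_n$ and $\varepsilon_n$ are increased. Apply Theorem 2.1 with $\sqrt n\,\delta_n\to\infty$ sufficiently slowly.

(ii) Let $k=\lceil A\sqrt n\rceil$ and $\varepsilon=\sqrt{k/n}$, where $A$ is a large constant. On $\{0,\dots,k\}\times\{-1,1\}$, let $\mathcal C$ consist of the densities

$$f(0,\pm1)=\frac{1\pm\theta}4,\qquad f(j,\pm1)=\frac{1\pm u_j}{4k}\quad(j\ge1),\qquad|\theta|+\max_j\frac{|u_j|}\varepsilon\le\frac12.$$

This set is convex, and its bracketing entropy is at most $k\log(1+C\varepsilon/t)+\log(1+C/t)$. So $\mathbf{M_2}$ holds with $\varepsilon_n=C\varepsilon$. The submodel $u=0$, $|\theta|\le1/4$ is regular parametric.

The log-likelihood is a sum of concave functions, $\ell_0(\theta)+\sum_j\ell_j(u_j)$. The function $S(b)=\sum_j\max_{|u|\le\varepsilon b}\ell_j(u)$ is concave, and its left derivative at $1/2$ is at least $\sum_j\{\varepsilon\ell_j'(\varepsilon/2)\}_+$. Under the submodel, the variables $\varepsilon\ell_j'(\varepsilon/2)$ are exchangeable, and any two of them converge to independent $N(-1/4,1/2)$ variables. Thus this derivative exceeds $ck$ with probability tending to one, where $c$ does not depend on $A$.

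For $\theta\in\{0,n^{-1/2}\}$ we have $E\ell_0'(0)^2\le n$. So $|\ell_0'(0)|<ck$ outside an event of probability $C/A^2$. When both inequalities hold, $\ell_0(\theta)+S(1/2-|\theta|)$ is maximized only at $\theta=0$. If in addition no cell is empty, $T$ is determined by the counts with $j\ge1$, whose law does not depend on $\theta$.

The two laws of $T$ therefore differ by at most $C/A^2+o(1)$. The distance between the two laws of $X$ has a positive limit that does not depend on $A$. Now use (2.1). □

**Proof of Corollary 2.3.** We use the standard interpolation inequality on a $d$-dimensional cube: if $\|u\|_\beta\le2L$ and $j<\beta$, then

$$\|\nabla^ju\|_\infty\le C\|u\|_{L_2}^{(\beta-j)/(\beta+d/2)}.\tag{2.6}$$

(a) The fitted mixing distribution is supported in the range of the data. After changing $T$ on an event of vanishing probability, we may therefore restrict the mixing distributions to $[-3\sqrt{\log n},3\sqrt{\log n}]$. By Theorem 3.1 of Ghosal and van der Vaart (2001), the bracketing entropy of this model is at most $C\log^2\max(n,1/t)$. Thus $\mathbf{M_2}$ and $\mathbf{F_2}$ hold with $\varepsilon=\delta=Cn^{-1/2}\log n$.

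Let $u$ be the difference of the mixing densities of $f,p\in\mathcal F$, and write $H=H(f,p)$. If $\mathrm{He}_j$ is the $j$th Hermite polynomial, the Cauchy–Schwarz inequality gives

$$\Big|\int t^ju(t)\,dt\Big|=\Big|\int\mathrm{He}_j\,(f-p)\Big|\le(Cj)^jH,\qquad j\ge1.$$

The absolute coefficients of the $j$th orthonormal Legendre polynomial sum to at most $C^j$. By Jackson's theorem, therefore, $\|u\|_{L_2}\le(Ck)^kH+Ck^{-\beta}$ for every $k$.

For small $H$, take $k=\lfloor c\log(1/H)/\log\log(1/H)\rfloor$ and apply (2.6) with $j=0$. Since $2\beta^2/(2\beta+1)\ge25/12$, we obtain

$$L\|u\|_\infty\le C\{3+\log_+(1/H)\}^{-a}=:\omega(H)$$

for any fixed $a\in(2,25/12)$. This verifies $\mathbf{F_1}$, and $n\varepsilon^2\omega(\delta)=O((\log n)^{2-a})\to0$.

(b) Uniformly on $\mathcal F$,

$$E_f\{\ell(\tilde f_n)-\ell(f)\}\le n^{d/(d+4)}(\log n)^C.$$

For $d=2$ this is the worst-case bound over log-concave densities. For $d=3$ it is the bound for densities bounded away from zero on a polytope. See Feng et al. (2021) for both. By Markov's inequality, $\mathbf{M_1}$ holds with $n\varepsilon^2=n^{d/(d+4)}(\log n)^{C+1}$ and $\alpha_n\to0$.

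The entropy of a Hölder ball gives $\mathbf{F_2}$ with $\delta=Cn^{-\beta/(2\beta+d)}$. Inequality (2.6) gives $\mathbf{F_1}$ with $\omega(t)=Ct^{(\beta-2)/(\beta+d/2)}$. For the stated values of $\beta$,

$$\frac{2\beta(\beta-2)}{(2\beta+d)^2}>\frac d{d+4}.$$

(c) The functions $\sqrt G$ and $\sqrt{1-G}$ are bounded and monotone, so the bracketing entropy is $O(1/t)$. Take $\varepsilon=Cn^{-1/3}$, $\delta=Cn^{-\beta/(2\beta+1)}$ and $\omega(t)=Ct^{(\beta-1)/(\beta+1/2)}$. For $\beta\ge6$ we have $2\beta(\beta-1)/(2\beta+1)^2>1/3$. □

For Theorem 2.4 we need the fine structure of the two estimators. From now on, constants may depend on $\beta$ and $L$. Put

$$N=n^{1/(2m+1)},\qquad h=n^{-1/(2\beta+1)},\qquad\lambda=h^{\beta-m}.$$

The asserted order is $\min(1,\lambda\sqrt N)$. Let $F$, $F_n$ and $\tilde F_n$ be the true, empirical and fitted distribution functions, and define

$$\Gamma=\tilde F_n-F_n\quad(m=1),\qquad\Gamma(t)=\int_0^t(F_n-\tilde F_n)\quad(m=2).$$

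For $m=1$, the *knots* are $0$ and the jump points of $\tilde f_n$. For $m=2$, they are $X_{(1)}$, $X_{(n)}$ and the kinks of $\log\tilde f_n$. The intervals between consecutive knots are called *blocks*.

Consider densities of the required shape whose logarithm is a polynomial of degree $m-1$ on each block, whose nonzero knots are observations, and which vanish outside the blocks. Among these, $\tilde f_n$ is characterized by

$$\Gamma\ge0,\qquad\Gamma=0\text{ at the knots}.\tag{2.7}$$

For $m=1$ this describes the least concave majorant. For $m=2$ it is Theorem 2.4 of Dümbgen and Rufibach (2009). The function $\Gamma$ vanishes outside the blocks.

Fix $f_0=e^{\varphi_0}\in\mathcal F$. Integration by parts gives $\int g\,d(F_n-\tilde F_n)=\int g^{(m)}\Gamma$ for $g\in C^m[0,1]$. Hence

$$P_f(dx\mid T)\ \propto\ \exp\Big\{n\int(\varphi-\varphi_0)^{(m)}\,\Gamma\Big\}P_{f_0}(dx\mid T).\tag{2.8}$$

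The labels of the observations carry no information, so we work with the unordered sample.

**Lemma 2.8.** *At every knot, $|F_n-\tilde F_n|\le1/n$. Given $T$, the samples in different blocks are independent, and the restriction of $\Gamma$ to a block depends only on the sample in that block.*

*Proof.* For $m=1$, $F_n=\tilde F_n$ at the knots. For $m=2$, the first claim is clear at the two extreme knots. Just to either side of an interior knot $\tau$, the function $\Gamma$ is strictly concave. So (2.7) forces $\Gamma'(\tau-)<0<\Gamma'(\tau+)$, that is,

$$F_n(\tau)-1/n<\tilde F_n(\tau)<F_n(\tau).$$

In both cases, therefore, $T$ determines the ranks of the knots. Together with (2.7), this gives the last assertion. For $m=2$, $T$ also determines the sum of the observations in each block $B$, because $\int_B(F_n-\tilde F_n)=0$.

Fix a set $I$ of ranks. Let $Z$ consist of the order statistics with these ranks and, if $m=2$, the sums of the observations between consecutive ones. Given $Z$, the intermediate groups of observations are independent.

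There is at most one density of the above piecewise form on these intervals for which $\Gamma$ vanishes at the selected points, and it depends only on $Z$. For $m=1$ this is clear. For $m=2$, the condition prescribes the integrals of all continuous piecewise linear functions, so two solutions $p,q$ satisfy $\int(p-q)\log(p/q)=0$.

By (2.7), the knots have ranks $I$ exactly when two conditions hold. First, this candidate exists, has the required shape, and has a knot at each selected point. Second, its function $\Gamma$ is nonnegative on each interval. The first condition concerns only $Z$. Given $Z$, the second is a product event, so conditioning on it preserves independence. When both hold, $T$ and $Z$ determine each other. □

For an interval $I$, let $\Delta(I)$ be $1/n$ plus the oscillation of $F_n-F$ on its closure. Write $\|\cdot\|_{(p)}$ for the $L_p(P_f)$ norm. We use the standard bound

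$$\|\Delta(I)\|_{(p)}\le C_p\sqrt{|I|/n},\qquad|I|\ge1/n.\tag{2.9}$$

It follows by conditioning on the number of observations in $I$ and applying the Dvoretzky–Kiefer–Wolfowitz inequality.

**Lemma 2.9.** *Among the blocks meeting $[x-1/N,x+1/N]$, let $w^*(x)$ be the largest length and $\Gamma^*(x)$ the largest value of $\Gamma$. For every $p<\infty$, uniformly in $x$ and $f$,*

$$\|w^*(x)\|_{(p)}\le C_pN^{-1},\qquad\|\Gamma^*(x)\|_{(p)}\le C_pN^{-2m}.$$

*Proof.* We first show that every block $B=(a,b]$, of length $w$, satisfies

$$w^{m+1}\le C\Delta(B),\qquad\sup_B\Gamma\le Cw^{m-1}\Delta(B).\tag{2.10}$$

Let $\psi=\varphi-\log\tilde f_n$ on $B$, and $S=\sup_B|\psi|$. Since $-L\le\psi^{(m)}\le-1/L$, we have $S\ge cw^m$ and $|\psi'|\le CS/w$. So $|\psi|\ge S/2$ on a set of length at least $cw$, and

$$\int_B\psi\,(f-\tilde f_n)=\int_Bf\psi(1-e^{-\psi})\ge cw\min(S,S^2).$$

On the other hand, integration by parts and Lemma 2.8 give

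$$\int_B\psi\,d(F_n-\tilde F_n)\le\int_B\varphi^{(m)}\Gamma+\frac{2S}n\le\frac{2S}n,\qquad\Big|\int_B\psi\,d(F_n-F)\Big|\le CS\Delta(B).$$

Thus $w\min(1,S)\le C\Delta(B)$, which proves the first inequality in (2.10).

For $m=1$, the second inequality holds because $\tilde F_n$ is a chord of $F_n$ on $B$ and $F$ is concave. For $m=2$, put $U(t)=\int_a^t(f-\tilde f_n)$. Then $|\Gamma'-U|\le\Delta(B)$ and $|U(b)|\le2\Delta(B)$. Since $\psi$ is concave, $U$ decreases, increases and then decreases, with some of these phases possibly absent. Hence there is a point $t_0$ such that $U\le0$ on $[a,t_0]$ and $U\ge-2\Delta(B)$ on $[t_0,b]$. Integrating $\Gamma'$ from $a$ when $t\le t_0$, and from $b$ otherwise, gives $\Gamma(t)\le3w\Delta(B)$.

Now let

$$Y=\sup_{u\ge1}u^{-1}N^{m+1}\Delta([x-2u/N,\,x+2u/N]).$$

By (2.9) and summation over dyadic $u$, all moments of $Y$ are bounded. Taking $u=\max(1,Nw)$ in (2.10) gives $Nw^*(x)\le C(1+Y)$ and $N^{2m}\Gamma^*(x)\le C(1+Y)^3$. □

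For a block $B$, put

$$D_B=n\int_B\Gamma,\qquad\sigma_B=\inf_zE_f\big(\min\{1,|D_B-z|\}\mid T\big).$$

The next lemma says that $T$ leaves a definite amount of uncertainty about $D_B$.

**Lemma 2.10.** *For every $\epsilon>0$ there are $A,\sigma>0$ such that, for large $n$ and all $f\in\mathcal F$, the blocks with $|B|\le A/N$ and $\sigma_B\ge\sigma$ have expected total length at least $1-\epsilon$.*

*Proof.* For $x\in[3/N,1-3/N]$ and $A\ge1$, let $I_x=[x-1/(AN),\,x+1/(AN)]$. Integrals in $x$ are taken over this range.

*Step 1: $I_x$ rarely contains a knot.* Let $\kappa=1_{(-1,0]}-1_{(0,1]}$ if $m=1$, and $\kappa(y)=(1-|y|)_+$ if $m=2$. Put

$$Z_s(t)=\sqrt{n/s}\int\kappa\Big(\frac{y-t}s\Big)\,d(F_n-F)(y).$$

We claim that any knot $\tau\in I_x$ satisfies $Z_s(\tau)\ge-R(x)$ for all $s\le1/N$, where $\int E_fR(x)^2dx\le C$.

For $m=1$, the integral against $F_n$ is nonnegative at a knot, and the integral against $F$ is $O(s^2)$. So $R$ can be taken constant.

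For $m=2$, the integral against $F_n-\tilde F_n$ equals $\{\Gamma(\tau-s)+\Gamma(\tau+s)\}/s\ge0$. By the bound $f-\tilde f_n\le2f^{1/2}|f^{1/2}-\tilde f_n^{1/2}|$ and the Cauchy–Schwarz inequality, we may take

$$R(x)^2=Cn\int_{|y-x|\le2/N}\big(f^{1/2}-\tilde f_n^{1/2}\big)^2dy.$$

The claim follows from the uniform bound $E_fH^2(\tilde f_n,f)\le Cn^{-4/5}$ of Kim and Samworth (2016).

Fix $R_0$ with $\int P_f\{R(x)>R_0\}dx\le\epsilon$. For fixed $1\ge b_1>\dots>b_k>0$, the vector $(Z_{b_i/N}(x))_{i\le k}$ is asymptotically centered normal, uniformly in $x$ and $f$. Its limiting variances are bounded above and below, and its limiting correlations are $O(\sqrt{b_j/b_i})$ for $i<j$. Taking $k$ large and the $b_i$ widely separated, we obtain for large $n$

$$P_f\big\{\min_iZ_{b_i/N}(x)\ge-R_0-1\big\}\le\epsilon.$$

Since $\kappa$ has bounded variation, (2.9) gives

$$E_f\sup_{t\in I_x}|Z_{b_i/N}(t)-Z_{b_i/N}(x)|\le C(Ab_i)^{-1/2}.$$

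Hence, for large $A$, the integrated probability that $I_x$ contains a knot is at most $3\epsilon$. By Lemma 2.9 we may also assume that $P_f\{w^*(x)>A/N\}\le\epsilon$. Finally, $I_x$ contains an observation with probability tending to one, so in the absence of knots it lies inside a block.

*Step 2: moving observations without changing $T$.* Cut $I_x$ into $2m$ parts of equal length $q$. Let $j=\lfloor\rho\sqrt{nq}\rfloor$, where $0<\rho<1$.

- If $m=1$, translate $j$ randomly chosen observations from the first part to the second.
- If $m=2$, translate $j$ randomly chosen observations from the second part to the first, and $j$ from the third part to the fourth.

There are enough observations with probability tending to one. Suppose that $I_x$ lies inside a block $B$. Then the move does not decrease $\Gamma$ anywhere, and leaves it unchanged outside $I_x$. By (2.7) it preserves $T$. It increases $D_B$ by at least

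$$jq^m\ge d_0:=\tfrac12\rho(mA)^{-m-1/2}.$$

The move changes the law of the sample by at most $C\sqrt\rho+o(1)$. Indeed, given the total count in a donor and recipient pair, it shifts a binomial variable by $j$, which costs $C\rho+o(1)$. Given the counts, each translated observation has its correct density up to a factor $1+O(q)$. By tensorization of the Hellinger distance, this costs at most $C\sqrt{jq^2}\le C\sqrt\rho$.

Let $\mathcal E$ be the event, determined by $T$, that $I_x$ lies inside a block $B$ with $\sigma_B<\sigma$. On $\mathcal E$ choose $z(T)$ with $E_f(\min\{1,|D_B-z|\}\mid T)<\sigma$. Then $\mathcal E_1=\mathcal E\cap\{|D_B-z|\ge d_0/2\}$ has probability at most $2\sigma/d_0$. The move sends $\mathcal E\setminus\mathcal E_1$ into $\mathcal E_1$. Therefore

$$P_f(\mathcal E)\le4\sigma/d_0+C\sqrt\rho+o(1).$$

Choose $\rho$ and then $\sigma$ small, integrate over $x$, and rescale $\epsilon$. □

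**Proof of Theorem 2.4.** *Upper bound.* We first estimate $\varphi^{(m)}$ by smoothing $\tilde f_n$. For $0\le j\le m$, choose smooth kernels $K_j$ such that $\int u^iK_j(u)\,du=j!\,1_{\{i=j\}}$ for $0\le i\le\lceil\beta\rceil$. Take them supported in $(0,1)$ when $x\le1/2$, and in $(-1,0)$ otherwise. Put

$$\hat f_{n,j}(x)=h^{-j-1}\int K_j\Big(\frac{y-x}h\Big)\,d\tilde F_n(y).$$

The same integral against $F_n$ has bias $O(h^{\beta-j})$ and stochastic error $O((nh^{2j+1})^{-1/2})$ in every $L_p$. Both are $O(\lambda)$. By integration by parts and Lemma 2.9, the two integrals differ in $L_p$ by at most

$$C_p(Nh)^{-2m}\le C_p(Nh)^{-m-1/2}=C_p\lambda.$$

Truncate the $\hat f_{n,j}$ to the known ranges of the $f^{(j)}$, and substitute them into $\varphi'=f'/f$ or $\varphi''=f''/f-(f'/f)^2$. Do this on a grid of mesh $1/n$, and extend the result as a step function. This gives a function $\hat\theta$ of $T$ with

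$$\sup_x\|\hat\theta(x)-\varphi^{(m)}(x)\|_{(p)}\le C_p\lambda\qquad\text{for every }p.$$

By Lemma 2.9, high moments and union bounds, both events

$$G=\{D_B\le\lambda^{-1/2}\text{ for all }B\},\qquad G_f=\{\|\hat\theta-\varphi^{(m)}\|_\infty\le\lambda^{1/2}\}$$

have probability $1-O(1/n)$. Define the kernel

$$Q(dx\mid T)\ \propto\ 1_G\exp\Big\{n\int(\hat\theta-\varphi_0^{(m)})\,\Gamma\Big\}P_{f_0}(dx\mid T),$$

arbitrarily if the right side has mass zero. By Lemma 2.8, $P_f(\cdot\mid T,G)$ is a product over the blocks. By (2.8), $Q$ is obtained from it by tilting the factor for $B$ by $e^{\xi_B}$, where

$$\xi_B=n\int_B(\hat\theta-\varphi^{(m)})\,\Gamma.$$

On $G\cap G_f$ we have $|\xi_B|\le1$. The Kullback–Leibler divergence for that factor is then at most $CE_f(\xi_B^2\mid T,G)$. By Pinsker's inequality, on $G_f$,

$$\|P_f(\cdot\mid T)-Q(\cdot\mid T)\|\le P_f(G^c\mid T)+C\Big\{E_f\Big(\sum_B\xi_B^2\Bigm|T\Big)\Big\}^{1/2}.$$

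The inequalities of Cauchy–Schwarz and Hölder give

$$E_f\sum_B\xi_B^2\le n^2\int_0^1E_f\big[w^*(x)\,\Gamma^*(x)^2\{\hat\theta(x)-\varphi^{(m)}(x)\}^2\big]dx\le Cn^2N^{-4m-1}\lambda^2=CN\lambda^2.$$

Hence $\eta_n\le C\lambda\sqrt N$.

*Lower bound.* We apply Assouad's method to the conditional laws. Let $k=\lceil1/h\rceil$, and let $\zeta$ be a smooth function supported in $(0,1)$ with $\zeta^{(m)}=1$ on $[1/4,3/4]$. For $\nu\in\{0,1\}^k$ define

$$f_\nu(x)\ \propto\ \exp\Big\{-x^m+ak^{-\beta}\sum_{i=1}^k\nu_i\,\zeta(kx-i+1)\Big\}.$$

For a small constant $a$, these densities belong to $\mathcal F$. The sample laws for neighboring $\nu$ have Kullback–Leibler divergence at most $Ca^2$, so we may assume that their distance is at most $1/2$. If $\nu$ is uniformly distributed, any estimator therefore gets each coordinate wrong with probability at least $1/4$.

Given a kernel $Q$, let $\hat\nu(T)$ minimize $\|P_{\nu'}(\cdot\mid T)-Q(\cdot\mid T)\|$ over $\nu'$. Then

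$$\|P_\nu(\cdot\mid T)-Q(\cdot\mid T)\|\ge\tfrac12\|P_\nu(\cdot\mid T)-P_{\hat\nu}(\cdot\mid T)\|.\tag{2.11}$$

Let $S$ be the union of the middle quarters of the intervals $[(i-1)/k,i/k]$ with $\hat\nu_i\ne\nu_i$. Its expected length is at least $1/16$. Call a block *good* if it satisfies the conditions of Lemma 2.10 for $f_\nu$ and $\epsilon=1/32$. Let $V$ be the length of the part of $S$ covered by good blocks. Then $EV\ge1/32$, and at least $VN/A$ good blocks meet $S$.

Since $k/N\to0$, each of these blocks lies in the middle half of its interval. There, the $m$th derivatives of $\log f_{\hat\nu}$ and $\log f_\nu$ differ by the constant $\pm\theta$, where $\theta=ak^{m-\beta}\asymp\lambda$. By (2.8), the conditional laws of such a block under $\hat\nu$ and $\nu$ have likelihood ratio $e^{\pm\theta(D_B-z)}$ for some $z$. As $|e^t-1|\ge\frac12\min(1,|t|)$, their distance is at least $\theta\sigma/4$.

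Theorem 1 of Kontorovich (2024) states that, for a universal $c>0$,

$$\Big\|\bigotimes_jP_j-\bigotimes_jQ_j\Big\|\ge c\min\Big\{1,\Big(\sum_j\|P_j-Q_j\|^2\Big)^{1/2}\Big\}.$$

It is stated for finite spaces, and extends to general ones by passing to a maximizing event in each factor. By Lemma 2.8 it applies here. The right side of (2.11) is therefore at least

$$c\min\{1,\lambda\sqrt{VN}\}\ge cV\min\{1,\lambda\sqrt N\}.$$

Averaging over $T$ and $\nu$ gives $\eta_n\ge c\min\{1,\lambda\sqrt N\}$. □

## Conclusions

In models that are convex in the densities or in their logarithms, the maximum likelihood estimator is asymptotically sufficient for interior submodels whenever the bound of Theorem 2.1 tends to zero. For the Grenander and univariate log-concave estimators on interior Hölder classes, we determined the insufficiency up to constants. The results do not cover truths on the boundary of the constraint, such as decreasing densities with flat parts, or log-concave estimation in dimension four and higher.
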